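# Portfolio Optimization with Downside Constraints by Gaussian Integration by Parts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the formula of Lakner & Nygren (2006) for the portfolio of an investor with floors on consumption and terminal wealth. The market is complete and has constant coefficients. The inverse marginal utility of terminal wealth is assumed to be locally absolutely continuous and, together with its derivative, bounded by a power. The hedge is read off from one covariance, computed by Gaussian integration by parts. Neither Malliavin calculus nor smoothness of a price function is used. The printed formula needs two corrections: a discount factor, and a term that finances consumption. We compute that term under the same assumptions on the utility of consumption, imposed uniformly in time.

KEY WORDS: optimal portfolio selection, downside constraint, Gaussian integration by parts, Itô isometry

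## 1 Introduction

We consider an investor who maximizes expected utility while keeping the consumption rate at least $R$ and the terminal wealth at least $K$. The martingale method of Cox & Huang (1989) and Karatzas, Lehoczky & Shreve (1987) gives the optimal consumption and terminal wealth, and shows that some portfolio finances them. The main result of Lakner & Nygren (2006), their Theorem 5.1, is a formula for the portfolio. The difficulty is that the optimal payoff has a kink at the floor and need not be globally Lipschitz. They use the Clark-Ocone formula on $\mathbb D_{1,1}$, together with a chain rule for piecewise smooth functions that they prove by two successive approximations.

The simplest alternative we know is delta hedging; see Karatzas & Shreve (1998), Section 3.8, and the comparison in Bermin (2003). It does work here, because the Gaussian kernel smooths the payoff before maturity. One proves that the price function is $C^{1,2}$, checks its differential equation, applies Itô's formula, passes to the limit at maturity, and integrates by parts to put the derivative on the payoff. Consumption requires a further interchange of integrals or a further regularity argument.

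Of these steps we keep only the integration by parts. The martingale method has already supplied a portfolio, so it remains only to identify it. A portfolio is determined by the covariances of its payoff with Brownian increments. In our case these are Gaussian integrals, for which a kink causes no trouble. The same computation covers consumption and terminal wealth.

The ingredients are classical. The integration by parts is Stein's identity (Stein (1981)). Identifying an integrand through the Itô isometry is the idea of the usual duality proof of the Clark-Ocone formula (Nualart (1995), Section 1.3); see also Di Nunno (2002), and Fontes (2026) for tests against predictable rectangles. Cvitanić, Goukasian & Zapatero (2003) use covariation with Brownian motion to compute optimal portfolios numerically. Our Proposition 3.2 is itself a known instance of the Clark-Ocone formula. What we contribute is the short derivation, in which no derivative of a Wiener functional is defined and no function is approximated.

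Section 2 describes the market. Section 3 solves the optimization problem and proves the portfolio formula, and Section 4 concludes. The Appendix, which the main proof does not use, shows that the formula can be obtained even without the martingale representation theorem. We write LN for Lakner & Nygren (2006) and follow the numbering of their manuscript.

## 2 The economy

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $\mathcal F(t)$. There is a bond with interest rate $r>0$. There are $d$ stocks with a constant vector $b$ of return rates and a constant invertible volatility matrix $\sigma$. A star denotes transposition. Put

$$\theta=\sigma^{-1}(b-r\mathbf 1),\qquad \tilde W(t)=W(t)+\theta t,\qquad \beta(t)=e^{-rt},$$

$$Z(t)=\exp\{-\theta^*\tilde W(t)+\tfrac12\|\theta\|^2t\},\qquad \zeta(t)=\beta(t)Z(t). \tag{2.1}$$

Under $d\tilde P=Z(T)\,dP$ the process $\tilde W$ is a Brownian motion, and it generates the same filtration as $W$.

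A portfolio $\pi$ and a consumption rate $c\ge0$ are progressively measurable processes with $\int_0^T(\|\pi\|^2+c)\,dt<\infty$ a.s. The wealth $X$ that they generate from initial capital $x$ satisfies

$$\beta(t)X(t)+\int_0^t\beta(s)c(s)\,ds=x+\int_0^t\beta(s)\pi^*(s)\sigma\,d\tilde W(s). \tag{2.2}$$

The pair $(\pi,c)$ is *admissible* if $X$ is bounded below. In that case (2.2) is a $\tilde P$-supermartingale, which gives the budget constraint

$$E\Big[\int_0^T\zeta(s)c(s)\,ds+\zeta(T)X(T)\Big]=\tilde E\Big[\int_0^T\beta(s)c(s)\,ds+\beta(T)X(T)\Big]\le x. \tag{2.3}$$

Completeness of the market is the martingale representation theorem (Revuz & Yor (1999), Chapter V, Section 3). For every $\tilde P$-integrable, $\mathcal F(T)$-measurable $F$ there is a predictable $\psi$ with $\int_0^T\|\psi\|^2dt<\infty$ a.s., unique $dt\times d\tilde P$-a.e., such that

$$\tilde E[F\mid\mathcal F(t)]=\tilde EF+\int_0^t\psi^*(s)\,d\tilde W(s),\qquad 0\le t\le T. \tag{2.4}$$

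If $\tilde EF^2<\infty$, then $\tilde E\int_0^T\|\psi\|^2dt<\infty$. The theorem gives no formula for $\psi$. In view of (2.2), we call $e^{rt}(\sigma^*)^{-1}\psi(t)$ the *hedging portfolio* of the discounted payoff $F$.

## 3 Maximization of utility subject to downside constraints

Fix $R,K>0$. The utilities $U_1(t,\cdot)$ on $[R,\infty)$ and $U_2$ on $[K,\infty)$ are strictly increasing, strictly concave and continuously differentiable, with derivatives tending to $0$ at infinity. We take $U_1$ jointly measurable and normalize $U_1(t,R)=U_2(K)=0$. The investor maximizes

$$J(\pi,c)=E\Big[\int_0^TU_1(t,c(t))\,dt+U_2(X(T))\Big] \tag{3.1}$$

over admissible pairs with $c\ge R$ and $X(T)\ge K$.

For $z>0$ define

$$I_1(t,z)=\min\{y\ge R:U_1'(t,y)\le z\},\qquad I_2(z)=\min\{y\ge K:U_2'(y)\le z\}.$$

These are the unique maximizers of $U_1(t,y)-zy$ and $U_2(y)-zy$. They are continuous and nonincreasing in $z$. They tend to $\infty$ as $z\to0$ and to the respective floors as $z\to\infty$. For $\lambda>0$ put

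$$F_1=\int_0^T\beta(s)I_1(s,\lambda\zeta(s))\,ds,\qquad F_2=\beta(T)I_2(\lambda\zeta(T)).$$

As in LN, we assume throughout that $\mathcal X(\lambda)=\tilde E[F_1+F_2]$ is finite for every $\lambda>0$, and that

$$x>x_0=\frac Rr(1-\beta(T))+\beta(T)K.$$

By dominated and monotone convergence, $\mathcal X$ is continuous, with limits $\infty$ at $0$ and $x_0$ at $\infty$. We fix $\lambda$ with $\mathcal X(\lambda)=x$; this is the common value of the multipliers $\lambda_1,\lambda_2$ of LN. Let $\pi_1$ and $\pi_2$ be the hedging portfolios of $F_1$ and $F_2$.

The following fact is standard. We include its proof so that nothing from LN is assumed.

**Proposition 3.1.** *The pair $\hat\pi=\pi_1+\pi_2$, $\hat c(t)=I_1(t,\lambda\zeta(t))$ is optimal, and its terminal wealth is $\hat X(T)=I_2(\lambda\zeta(T))$. If $J(\hat\pi,\hat c)<\infty$, every optimal pair agrees with it a.e.*

*Proof.* By (2.2) and (2.4), $\beta(t)\hat X(t)=\tilde E[\int_t^T\beta\hat c\,ds+F_2\mid\mathcal F(t)]\ge0$. So the pair is admissible, respects the floors and has the stated terminal wealth. For any competing pair,

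$$U_1(t,c)+\lambda\zeta\hat c\le U_1(t,\hat c)+\lambda\zeta c,$$

and likewise for terminal wealth. Integrating and using (2.3) gives $J(\pi,c)+\lambda x\le J(\hat\pi,\hat c)+\lambda x$.

Equality of finite values forces $c=\hat c$ and $X(T)=\hat X(T)$. The supermartingale (2.2) then has terminal value $F_1+F_2$, of mean $x$, and is therefore a martingale. Uniqueness in (2.4) gives $\pi=\hat\pi$. □

### 3.1 Derivation of the optimal portfolio process by integration by parts

From now on a prime denotes the derivative in the last variable where it exists, and $0$ elsewhere. Write $B=\theta^*\tilde W$, and let $\varphi_h$ be the density of $d$ independent centered normal variables of variance $h>0$.

Suppose that $N$ has density $\varphi_h$, and that $f$ is locally absolutely continuous with $|f(y)|+|f'(y)|\le Ce^{C|y|}$. Since $\eta\,\varphi_h(\eta)=-h\nabla\varphi_h(\eta)$, integration by parts in each coordinate gives Stein's identity

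$$\tilde E[f(y+\theta^*N)\,N]=h\,\theta\,\tilde E[f'(y+\theta^*N)],\qquad y\in\mathbb R. \tag{3.2}$$

The boundary terms vanish by the growth bound. In a coordinate with $\theta_j=0$, both sides are zero.

**Proposition 3.2.** *Let $\mu$ be a finite measure on $(0,T]$. Let $g(s,y)$ be Borel, locally absolutely continuous in $y$, and such that $|g(s,y)|+|g'(s,y)|\le Ce^{C|y|}$. Then the integrand in (2.4) for $F=\int g(s,B(s))\,\mu(ds)$ is $\psi=H\theta$, where*

$$H(t)=\int_{(t,T]}\tilde E\big[g'(s,B(s))\mid\mathcal F(t)\big]\,\mu(ds). \tag{3.3}$$

We take the conditional expectation to be $\int g'(s,B(t)+\theta^*\eta)\varphi_{s-t}(\eta)\,d\eta$, so that $H$ is predictable. The growth bound makes $F$ and $H$ square integrable and justifies Fubini's theorem below.

*Proof.* Fix $0\le u<v\le T$ and $A\in\mathcal F(u)$. For $s>u$, the increment $N=\tilde W(s\wedge v)-\tilde W(u)$ is independent of the pair $(1_A,\tilde W(s)-N)$. The remaining increment $\tilde W(v)-\tilde W(s\wedge v)$ is centered and independent of $\mathcal F(s)$. Hence (3.2) gives

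$$\tilde E\big[1_A\,g(s,B(s))\,(\tilde W(v)-\tilde W(u))\big]=\theta\int_u^v1_{\{t<s\}}\,dt\;\tilde E\big[1_A\,g'(s,B(s))\big].$$

This also holds for $s\le u$, when both sides vanish. Integrating against $\mu(ds)$ yields the second equality in

$$\tilde E\Big[1_A\int_u^v\psi(t)\,dt\Big]=\tilde E\big[1_A\,F\,(\tilde W(v)-\tilde W(u))\big]=\theta\,\tilde E\Big[1_A\int_u^vH(t)\,dt\Big].$$

The first equality is the Itô isometry. The sets $(u,v]\times A$ form a π-system that contains $(0,T]\times\Omega$ and generates its predictable σ-field. Therefore $\psi=H\theta$ a.e. □

The main theorem follows by substitution.

**Theorem 3.1.** *Under the standing assumptions of this section, suppose that $I_2$ is locally absolutely continuous and that*

$$|I_2(z)|+|I_2'(z)|\le K_1(1+z^{-\alpha}),\qquad z\in(0,\infty), \tag{3.4}$$

*for some positive constants $K_1,\alpha$. Put $\kappa=\lambda e^{-rT}$ and $\tau=T-t$. Then in the optimal portfolio $\hat\pi=\pi_1+\pi_2$, the hedge of the terminal wealth is, $dt\times dP$-a.e.,*

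$$\begin{aligned}\pi_2(t)={}&-\kappa\exp\Big\{-\theta^*\tilde W(t)+\frac T2\|\theta\|^2-r\tau\Big\}(\sigma^*)^{-1}\theta\\&\times\int_{\mathbb R^d}I_2'\Big(\kappa\exp\Big\{-\theta^*\eta-\theta^*\tilde W(t)+\frac T2\|\theta\|^2\Big\}\Big)e^{-\theta^*\eta}\varphi_\tau(\eta)\,d\eta.\end{aligned} \tag{3.5}$$

*If the functions $I_1(s,\cdot)$ are also locally absolutely continuous and satisfy (3.4) uniformly in $s$, then the hedge of consumption is, a.e.,*

$$\pi_1(t)=-(\sigma^*)^{-1}\theta\int_t^Te^{-r(s-t)}\,\tilde E\big[\lambda\zeta(s)\,I_1'(s,\lambda\zeta(s))\mid\mathcal F(t)\big]\,ds. \tag{3.6}$$

*Proof.* Let $z(s,y)=\lambda\exp\{-y+(\frac12\|\theta\|^2-r)s\}$, so that $\lambda\zeta(s)=z(s,B(s))$. Take $\mu$ to be the unit mass at $T$ and $g=\beta(s)I_2(z(s,y))$. By (3.4), $g$ is locally Lipschitz in $y$, and both $g$ and $g'=-\beta(s)zI_2'(z)$ are bounded by $Ce^{C|y|}$. Proposition 3.2 gives

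$$\pi_2(t)=-e^{-r\tau}(\sigma^*)^{-1}\theta\;\tilde E\big[\lambda\zeta(T)\,I_2'(\lambda\zeta(T))\mid\mathcal F(t)\big].$$

This is (3.5), because $\lambda\zeta(T)=\kappa Z(T)$ and $\tilde W(T)-\tilde W(t)$ is independent of $\mathcal F(t)$ with density $\varphi_\tau$. Taking instead $\mu(ds)=ds$ and $g=\beta(s)I_1(s,z(s,y))$ gives (3.6). □

**Remark 3.1.** The hypotheses for (3.5) are weaker than those of Theorem 5.1 in LN. Condition (3.4) is their (5.23). They take $I_2$ to be continuously differentiable apart from one kink, which together with (3.4) makes it locally Lipschitz. Their further condition (5.22), that $I_2'$ has an infinite limit at $0$, is not needed. (It is printed with limit $+\infty$, but $I_2'\le0$, so $-\infty$ must be meant.)

The right side of their formula (5.24) is that of (3.5) with $\lambda$ in place of $\kappa$, and they state it for $\hat\pi$. The discount factor is lost in their (5.28), where $\zeta(T)$ is replaced by $Z(T)$. The term $\pi_1$ is left out of their (5.25). Thus their formula is exact if its multiplier is read as that of $Z(T)$ and its portfolio as the hedge of terminal wealth. The next example shows that both corrections are necessary.

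**Example 3.1.** Let $\theta\ne0$, $U_1(t,y)=\log(y/R)$ and $U_2(y)=\log(y/K)$. Then $I_1(t,z)=R\vee z^{-1}$ and $I_2(z)=K\vee z^{-1}$. All the hypotheses above hold, and the optimal value is finite. With $\Phi$ the standard normal distribution function, put for $s>t$

$$p_\ell(t,s)=P\big(\lambda\ell\zeta(s)<1\mid\mathcal F(t)\big)=\Phi\left(\frac{(r+\frac12\|\theta\|^2)(s-t)-\log(\lambda\ell\zeta(t))}{\|\theta\|\sqrt{s-t}}\right).$$

Theorem 3.1 and Bayes' rule give the unique optimal portfolio,

$$\hat\pi(t)=\frac1{\lambda\zeta(t)}\Big(p_K(t,T)+\int_t^Tp_R(t,s)\,ds\Big)(\sigma^*)^{-1}\theta.$$

The printed formula omits the positive integral and replaces $\lambda$ by $\lambda e^{rT}$ in the remaining term. Each change strictly lowers the coefficient of $(\sigma^*)^{-1}\theta$ for $t<T$.

## 4 Concluding remarks

The analytic content of the portfolio formula is the integration by parts (3.2). It requires only absolute continuity and a growth bound, so the number and position of the kinks play no role. We have used the constancy of the coefficients, which makes $\log\zeta$ Gaussian. The chain rule of LN (their Proposition 5.2) concerns general Wiener functionals, and we have neither used nor reproved it.

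## 5 Appendix

*Proof of Proposition 3.2 without the representation theorem.* We verify (2.4) with $\psi=H\theta$ directly, using only the basic properties of the Itô integral. Estimates of this kind belong to the study of discrete hedging errors; see Geiss (2002) and Akahori, Amaba & Okuma (2013). Inequality (5.1) below is the variance bound of Chernoff (1981), with the proof of Chen (1982).

The case $\theta=0$ is trivial, so let $\theta\neq0$. Fix $s$, and for $t\le s$ put

$$m_t(y)=\tilde E\,g(s,y+B(s)-B(t)),\qquad k_t(y)=\tilde E\,g'(s,y+B(s)-B(t)).$$

By Fubini's theorem $m_t$ is a primitive of $k_t$. The processes $M(t)=m_t(B(t))$ and $G(t)=k_t(B(t))$ are square integrable martingales. Write $a(t)=\tilde EG(t)^2$.

For $u<v\le s$, let $N=B(v)-B(u)$, which has variance $h=\|\theta\|^2(v-u)$, and let $q(y)=k_v(B(u)+y)-G(u)$. Then

$$\int_0^Nq(y)\,dy=M(v)-m_v(B(u))-G(u)N.$$

Subtracting the conditional mean given $\mathcal F(u)$ leaves $M(v)-M(u)-G(u)N$. Hence, by the Cauchy-Schwarz inequality,

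$$\tilde E\big(M(v)-M(u)-G(u)N\big)^2\le\tilde E\Big[N\int_0^Nq(y)^2dy\Big]=h\,\tilde E\,q(N)^2=h\,(a(v)-a(u)). \tag{5.1}$$

The first equality is Tonelli's theorem, applied conditionally on $\mathcal F(u)$: for $y\ne0$, the expectation of $|N|$ on the event that $y$ lies between $0$ and $N$ is $h$ times the density of $N$ at $y$.

By the Itô isometry, the last expression in (5.1) also bounds the second moment of $\int_u^v(G(t)-G(u))\,dB(t)$. So the increment over $[u,v]$ of the martingale $M-\int_0^\cdot G\,dB$ has second moment at most $4h(a(v)-a(u))$. Summing over $n$ equal subintervals of $[0,s]$ gives

$$\tilde E\Big(M(s)-M(0)-\int_0^sG\,dB\Big)^2\le\frac{4\|\theta\|^2s\,a(s)}n\longrightarrow0.$$

Thus

$$g(s,B(s))=\tilde E\,g(s,B(s))+\int_0^T1_{\{t<s\}}\,\tilde E[g'(s,B(s))\mid\mathcal F(t)]\,dB(t).$$

The integrands are bounded in $L^2(dt\times d\tilde P)$ uniformly in $s$. The Itô integral is a bounded linear map, so it commutes with integration against $\mu(ds)$. We obtain $F=\tilde EF+\int_0^TH\,dB$, and conditioning on $\mathcal F(t)$ gives (2.4). □
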